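# Catalog Statistics: Limits on Predicting the Hit Ratio of a LRU Cache from Lifespans and Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Box Model of Olmos, Kauffmann, Simonian and Carlinet predicts the hit ratio of a LRU cache from two numbers per document, its lifespan and its request intensity. The model is motivated by two semi-experiments. The measured hit ratio curve barely moves when documents are shifted at random in time, or when their requests are redrawn within their lifespans.

We determine how accurate such a prediction can be on arbitrary traces that pass both tests at every cache size. We work in the limit of a large cache, a window much longer than the lifespans, and many requests per document on average. The worst-case absolute error of the Box formula is then exactly $0.2905\ldots$ No formula based on lifespans and intensities has a worst-case error below $1/(2e)=0.1839\ldots$, and an explicit formula attains this value. If only one of the two tests is required, the optimal error is $1/2$.

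## I. Introduction

Operators dimension caches from short summaries of their traffic. A summary is useful if it retains what the hit ratio depends on. When documents are continually published and abandoned, it must say something about time as well as popularity.

Olmos et al. [1] propose to retain the lifespan and the mean intensity of each document. They support this choice with two semi-experiments on YouTube and Video-on-Demand traces. *Positional randomization* moves each document to a random date. *Local randomization* redraws its requests between the first and the last. Neither changes the hit ratio curve of a Least-Recently-Used (LRU) cache by much. The authors therefore model publications by a Poisson process, and the requests for each document by a Poisson process of constant intensity. The resulting *Box formula* fits both traces well.

One would like to turn this procedure into a general guarantee: any trace that passes the two tests should be described by the Box formula, or by some refinement of it. We show that there is no such guarantee, and we determine what the tests do imply.

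Our results concern large caches, lifespans that are short relative to the observation window, and traces in which first requests are a vanishing fraction of all requests. No stochastic assumption is made on the trace. For traces that pass both tests at all cache sizes, we prove three things.

***(i)*** The hit ratio lies between $S+(1-S)\ln(1-S)$ and $S$, where $S$ is an explicit function of the lifespans, the intensities and the cache size. For each limiting value of $S$ in $(0,1)$, the whole interval is realized by traces with identical statistics.

***(ii)*** The worst-case error of the Box formula is
$$\delta=\max_{z>0}\frac1{e^z+1/z}=0.2905\ldots\tag{1}$$
For example, it can predict 29.7% when the true hit ratio is 58.7%.

***(iii)*** The best formula based on the same statistics has worst-case error $1/(2e)$. Two traces can agree on the lifespan and intensity of every document, both pass both tests, and have hit ratios of 26.4% and 63.2%.

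Section II reviews earlier work and Section III fixes the definitions. Section IV computes the effect of each randomization on an arbitrary trace. Section V derives the range of the hit ratio and builds the extremal traces. Section VI draws the consequences for prediction. All proofs are in the appendix.

## II. Related Work

Two lines of work are relevant: the validation of traffic models and the analysis of LRU caches.

Semi-experiments were introduced for packet traffic by Hohn, Veitch and Abry [2] and applied to caching in [1]. Traverso et al. [3] study a closely related shot noise model. Olmos and Kauffmann [4] show that using observed request counts as model parameters distorts the predicted hit ratio when counts are small, and they correct this by maximum likelihood. The obstruction found here is of another kind. It occurs with arbitrarily large counts and affects every estimator. We know of no earlier worst-case analysis of what the two tests certify.

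On the analytical side, the approximation of Fagin [5] and Che et al. [6] has been justified for shot noise traffic [7], [8] and for independent stationary streams [9]. These results bound the error of a formula when the traffic model is correct. We only assume that a trace passes the tests used to select the model.

We use several classical ideas: stack distances [10], the working set identity of Denning and Schwartz [11], and the concavity of the LRU hit ratio under the Independent Reference Model (IRM), due to van den Berg and Towsley [12]. Bounding a cache through its average occupancy is also standard; see [13]. Hasslinger et al. [14] report that, under IRM, LRU can fall about 29 points below the best static cache, for equally popular documents mixed with rare ones. The constant $\delta$ is the large-cache value of that deficit, and we do not claim it as new. Our contribution here is that a trace can realize this deficit as a modeling error while passing both tests, and cannot exceed it in either direction.

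## III. Traces and Statistics

### A. Hit Ratio and Tests

A trace consists of $R$ requests for $D$ documents, at distinct times in $[0,W]$. We choose the time unit so that $W=R$. Document $d$ has $n_d$ requests, the first at $a_d$ and the last at $b_d$. Its *span* is $\ell_d=b_d-a_d$.

The *reuse interval* of a request runs from the previous request for the same document, excluded, to the request itself, included. Its *stack distance* $\Delta$ is the number of distinct documents requested in that interval. We set $\Delta=\infty$ for a first request. A LRU cache of size $C$, initially empty, has a hit exactly when $\Delta\le C$. Let $H(x)$ be the fraction of requests with $\Delta\le x$.

The randomizations of [1] act independently on each document.

- **Positional:** translate all requests of $d$ so that the first is uniform on $[0,W-\ell_d]$.
- **Local:** keep the first and last requests, and redraw the others independently and uniformly on $[a_d,b_d]$.

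Let $H^P$ and $H^L$ be the expected hit ratio curves after these operations. The *discrepancy* of the trace is
$$\varepsilon=\sup_{C\ge1}\max\left\{|H^P(C)-H(C)|,\ |H^L(C)-H(C)|\right\}.$$

### B. The Box Formula

For $n_d\ge2$, the lifespan and intensity used in [1] are
$$\tau_d=\ell_d\,\frac{n_d+1}{n_d-1},\qquad \lambda_d=\frac{n_d'}{\tau_d},\qquad\text{where }\ \frac{n_d'}{1-e^{-n_d'}}=n_d .$$
They carry the same information as $(n_d,\ell_d)$. The *box statistics* of a trace are $W$ and the list of all pairs $(n_d,\ell_d)$.

For $n_d\ge2$, put
$$m_d(t)=\begin{cases}1+(\lambda_d(\tau_d-t)-1)e^{-\lambda_dt},&t\le\tau_d,\\ 1-e^{-\lambda_d\tau_d},&t>\tau_d.\end{cases}$$
Documents with one request enter as Poisson noise, with $m_d\equiv1$. Propositions 2 and 3 of [1], applied to the empirical distribution of the pairs, give the Box formula
$$H^{\rm Box}(C)=\frac1R\sum_{n_d\ge2}\big(n_d'-m_d(t_C)\big),\qquad \frac1W\sum_d\int_0^{t_C}m_d(t)\,dt=C .$$
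(Section VI of [1] uses a different correction for the noise. Our lower bound $1/(2e)$ covers that variant too.)

### C. Asymptotic Regime

Let $\rho=D/R$ and $\beta=\max_d\ell_d/W$. A sequence of traces and cache sizes is *regular* if
$$\rho\to0,\qquad\beta\to0,\qquad C\to\infty .$$
It *passes both tests* if $\varepsilon\to0$. It passes one test if the corresponding term of $\varepsilon$ tends to zero uniformly in the cache size. We omit the index of the sequence.

The condition on $\rho$ makes the local test informative, since local randomization does nothing to a document with at most two requests.

Choose one of the $R$ requests uniformly. Let $G$ be the length of its reuse interval, with $G=0$ for a first request. Let $Y=y_d:=\ell_d/n_d$, where $d$ is its document. Then
$$Y=\mathbb E[G\mid d].\tag{2}$$
We use the convention $e^{-t/0}=0$ for $t>0$.

Two curves depend only on the law of $Y$. For $C<\mathbb E[Y]$, the first is
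$$B(C)=\mathbb E\big[1-e^{-s/Y}\big],\qquad\text{where }\ \mathbb E\big[Y(1-e^{-s/Y})\big]=C ,$$
and $B(C)=1$ otherwise. The second is
$$S(C)=\max\left\{\mathbb E[w_d]:\ 0\le w_d\le1,\ \mathbb E[Yw_d]\le C\right\}.$$
To compute $S$, admit documents by increasing $y_d$, each for its whole span, until the average occupancy reaches $C$. For every $\mu>0$,
$$S(C)\le\mu C+\mathbb E(1-\mu Y)^+ .\tag{3}$$

**Proposition 1.** *For every trace, $H^{\rm Box}(C)=B(C)+O(\sqrt\rho)$, uniformly in $C\ge1$.*

The implied constants here and in Proposition 2 are absolute.

## IV. Semi-Experiments

### Local Randomization

At time $u$, let $A(u)$ be the set of documents with $n_d\ge2$ and $a_d\le u\le b_d$. Give them independent exponential ages $Z_d$ with rates $r_d=1/y_d$. Let $\pi_d(u,C)$ be the probability that $Z_d$ is among the $C$ smallest. Define
$$Q(C)=\frac1R\int_0^W\sum_{d\in A(u)}r_d\,\pi_d(u,C)\,du ,$$
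with $Q(0)=0$ and linear interpolation between integers. This is an average of IRM hit ratio curves, one for the catalog frozen at each instant.

**Proposition 2.** *For every trace, $Q$ is concave and nondecreasing. For all integers $C\ge1$,*
$$Q(C)\le S(C),\qquad H^L(C)=Q(C)+O(\rho^{1/4}).$$

The estimate holds however quickly the catalog changes. In particular, the cache need not reach a steady state between publications.

### Positional Randomization

Define
$$X(t)=\mathbb E[\min(G,t)],\qquad\Phi(x)=\mathbb P(X(G)\le x).$$

**Proposition 3.** *Suppose $\rho\to0$, $\beta\to0$ and $x_*\to\infty$. Let $\Delta^P$ be the stack distance of the chosen request after positional randomization. Then $(\Delta^P-X(G))/(X(G)+x_*)\to0$ in probability. Consequently, for fixed $\eta\in(0,1)$ and uniformly in $x\ge x_*$,*
$$\Phi((1-\eta)x)-o(1)\le H^P(x)\le\Phi((1+\eta)x)+o(1).\tag{4}$$

### Insights Gained

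- **I1:** The local test forces the hit ratio curve to be nearly concave and to lie below $S$, up to a vanishing error.
- **I2:** The positional test ties the same curve to the law of $G$. Concavity therefore becomes a constraint on that law.
- **I3:** The box statistics see $G$ only through the conditional mean (2). Jensen's inequality transfers the constraint from $G$ to $Y$.

## V. Mathematical Analysis

### A. Range of the Hit Ratio

Let
$$\Lambda(s)=s+(1-s)\ln(1-s),\qquad0\le s\le1,$$
with $\Lambda(1)=1$. This function is increasing and convex.

**Theorem 4.** *Along any regular sequence,*
$$\Lambda(S(C))-3\varepsilon-o(1)\ \le\ H(C)\ \le\ S(C)+\varepsilon+o(1),\tag{5}$$
$$-0.263-3\varepsilon-o(1)\ \le\ H(C)-H^{\rm Box}(C)\ \le\ \delta+\varepsilon+o(1).\tag{6}$$

The upper bounds use only the local test, whereas the lower bounds use both. We do not claim that $0.263$ is optimal. It suffices that it is smaller than $\delta$.

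### B. Extremal Traces

**Theorem 5.** *Let $p\in(0,1)$, and let $z>0$ solve $(1-p)z=pe^{-z}$. There is a sequence of box statistics and cache sizes such that*
$$S(C)\to p,\qquad H^{\rm Box}(C)\to p(1-e^{-z}),$$
*with the following property. For every $h\in[\Lambda(p),p]$, some regular sequence of traces has exactly these statistics and cache sizes, passes both tests, and satisfies $H(C)\to h$.*

The construction uses the back-and-forth, or sawtooth, access pattern familiar from the study of program locality. Fix an odd integer $n$. A *block* of width $k$ with pauses $g_1,\dots,g_{n-1}\ge1$ requests $k$ fresh documents in $n$ sweeps.

- Sweep $i$ starts at $T_i$, where $T_{i+1}-T_i=g_i$.
- It makes $k$ equally spaced requests in $[T_i,T_i+1/n]$.
- Its order is $1,\dots,k$ for odd $i$ and $k,\dots,1$ for even $i$.

Every document of the block has $n$ requests and span exactly $\sum_i g_i$. Its reuse intervals have lengths within $1/n$ of the pauses.

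In an isolated block, each sweep after the first has stack distances $1,2,\dots,k$. This is also the stack distance distribution of the uniform IRM on $k$ documents. Such a block therefore passes the local test *whatever its pauses*.

We then choose the first $n-2$ pauses so that the positional test is passed. The last pause affects only a fraction $1/n$ of the requests, and we use it to fix the span. The width $k$ remains free. It determines the hit ratio but does not appear in the box statistics.

## VI. Limits of Model Validation

A *formula* is any function of the box statistics and of $C$. Its *worst-case error* is the supremum of
$$\limsup\,|\text{formula}-H(C)|$$
over regular sequences that pass both tests.

**Theorem 6.** *The worst-case error of $H^{\rm Box}$ is exactly $\delta$. The smallest worst-case error of any formula is exactly $1/(2e)$. It is attained by*
$$H^*(C)=S(C)+\tfrac12\,(1-S(C))\ln(1-S(C)).$$

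A better fit of the joint law of $(\lambda,\tau)$, another popularity profile, or a refinement of the Che approximation still gives a formula in this sense. None of them can go below $1/(2e)$.

The two tests do provide information, but in the worst case they do so only together.

**Proposition 7.** *If only the local test is required, or only the positional test, the smallest worst-case error over regular sequences is $1/2$.*

One more number per document removes the obstruction. If the publication times $a_d$ are also recorded, then $Q$ can be computed. By Proposition 2, it predicts $H$ with vanishing error on every regular sequence that passes the local test.

## VII. Conclusion

On regular sequences, the two semi-experiments of [1] confine the hit ratio to an interval determined by lifespans and intensities. This interval can have length $1/e$. The worst-case error of the Box formula can be reduced from $0.2905\ldots$ to $1/(2e)$ and no further.

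These results do not contradict the direct validation of the model on the traces of [1]. They show that such a validation is needed, because it does not follow from the two tests.

The lower bounds hold in any larger class of traces. The matching upper bounds are asymptotic and require $\rho\to0$. We do not claim that their error terms are small for the measured traces, where $\rho$ is about $0.14$ and $0.05$. The optimal error for a fixed positive $\rho$ remains open.

## Appendix: Technical Proofs

We repeatedly use the following fact. If $f:(0,\infty)\to[0,1]$ is concave and nondecreasing, then $f(x)/x$ is nonincreasing, and so
$$|f(\kappa x)-f(x)|\le|\kappa-1|\qquad(\kappa,x>0).\tag{7}$$

### Proof of Proposition 1

Fix a document with $n\ge2$ requests and drop its index. We have
$$0\le n-n'=ne^{-n'}=\frac{n'}{e^{n'}-1}\le1 .$$
The definition of $m$ then gives $|m(t)-ne^{-\lambda t}|\le3$ for all $t$. Next, $\kappa=\lambda y=n'(n-1)/(n(n+1))$ satisfies $\max(1/6,\,1-3/n)\le\kappa\le1$. With $z=t/y$,
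$$0\le ne^{-\kappa z}-ne^{-z}\le n(1-\kappa)ze^{-\kappa z}\le18/e .$$
Put $M(t)=\mathbb E[e^{-t/Y}]$ and $X_0(t)=\int_0^tM$. Summing over documents gives, uniformly in $t>0$,
$$\frac1R\sum_dm_d(t)=M(t)+O(\rho),\qquad H^{\rm Box}(C)=1-M(t_C)+O(\rho).$$

By definition, $B(X_0(t))=1-M(t)$. The slope of $B$ at this point is $-M'(t)/M(t)$. It is nonincreasing because $M$ is log-convex. Hence $B$ is concave and (7) applies.

We may assume that $\rho$ is small. If $M(t_C)\ge\sqrt\rho$, then $X_0(t_C)\ge\sqrt\rho\,t_C$. Thus
$$C=X_0(t_C)+O(\rho t_C)=(1+O(\sqrt\rho))X_0(t_C),$$
and (7) gives the claim.

Otherwise, since $M(0+)\ge1-\rho$, there is $t'<t_C$ with $M(t')=\sqrt\rho$. The same estimate gives $C\ge(1-O(\sqrt\rho))X_0(t')$. Both $B(C)$ and $H^{\rm Box}(C)$ are then $1-O(\sqrt\rho)$. ∎

### Proof of Proposition 2

*a) Shape of $Q$.* At a fixed time, the documents appear by increasing age in the order $(d_1,\dots,d_m)$ with probability
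$$\prod_i \frac{r_{d_i}}{r_{d_i}+\dots+r_{d_m}}.$$
Exchanging positions $C$ and $C+1$ changes only the denominator at position $C+1$. Of the two orders, the one with the larger rate first is at least as likely. The expected rate in position $C$ is therefore nonincreasing in $C$. The increments of $Q$ are proportional to the time integrals of these expected rates, so $Q$ is concave and nondecreasing.

Set $w_d=\ell_d^{-1}\int_{a_d}^{b_d}\pi_d(u,C)\,du$ for $n_d\ge2$, and $w_d=0$ otherwise. Then $Q(C)=\mathbb E[w_d]$. Since $\sum_d\pi_d(u,C)\le C$, we have $\mathbb E[Yw_d]=R^{-1}\sum_d\ell_dw_d\le C$. Hence $Q(C)\le S(C)$.

For the approximation, assume $\eta=\rho^{1/4}<1/2$, the other case being trivial. Put $j=\lfloor\eta C\rfloor$. All cache sizes $c$ below are at most $2C$, so $c/(j+1)\le2/\eta$. We use the following observation:

(∗) An instant lies in the interior of at most $c$ reuse intervals of hits of a cache of size $c$.

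Indeed, the corresponding documents are distinct and are all in the cache at that instant.

*b) Passing to Poisson requests.* Suppose one trace is obtained from another by $m$ insertions and deletions. At most $2m$ hits at size $c$ lose an endpoint of their reuse interval. By (∗), at most $mc/(j+1)$ of the others receive more than $j$ insertions in that interval. All remaining hits are hits at size $c+j$ in the new trace.

Let $\Pi$ be the trace in which each document with $n_d\ge2$ has a Poisson process of rate $r_d$ on $[a_d,b_d]$. Its number of requests $\xi_d$ is Poisson with mean $n_d$. By sharing uniform points, we couple $\Pi$ with the locally randomized trace so that they differ by at most $|\xi_d-n_d|+4$ requests for $d$. A document with $n_d=1$ contributes one difference. Thus
$$\mathbb E[m]\le5\sum_d\sqrt{n_d}\le5R\sqrt\rho .$$
Writing $N(c)$ for the expected number of hits in $\Pi$, we obtain
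$$N(C-j)-O(R\eta)\le RH^L(C)\le N(C+j)+O(R\eta).\tag{8}$$

*c) Removing perished documents.* For a non-first request of $\Pi$ at time $u$, let $\Delta^\circ$ count only the documents of $A(u)$ requested in its reuse interval. Then $\Delta-\Delta^\circ$ is nonnegative and at most the number of points $b_e$ in the interval. Let $N^\circ(c)$ be the expected number of requests with $\Delta^\circ\le c$.

Consider the requests with $\Delta^\circ\le c$ whose interval contains more than $j$ points $b_e$. Let each charge the last $j+1$ such points.

Fix a charged point $b$, and let $u$ be the time of the latest request charging it. The charging requests belong to distinct documents, all requested in $(b,u]$. At most $c$ of these documents belong to $A(u)$. The others perish in $(b,u)$, so there are at most $j$ of them. Each point is thus charged at most $c+j$ times, and
$$N^\circ(c)\le N(c+j)+D\,\frac{c+j}{j+1}.\tag{9}$$

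*d) Freezing the catalog.* By the Mecke formula for Poisson processes, the expected number of requests with a given property equals
$$\int_0^W\sum_{d\in A(u)}r_d\,\mathbb P(\text{a request for $d$ added at $u$ has the property})\,du .$$
Extend each document's Poisson process to the left of its first date $a_e$. Realize $Z_e$ as the time from $u$ back to the last point of this extended process.

The added request has a predecessor in $\Pi$ exactly when $Z_d\le u-a_d$. The contrary event contributes at most one per document to the integral. When there is a predecessor, the rank of $Z_d$ is at least $\Delta^\circ$. It exceeds $\Delta^\circ$ by at most the number of points $a_e$ in the reuse interval.

The first bound on the rank gives
$$RQ(c)\le N^\circ(c)+D .\tag{10}$$
By (∗), at most $Dc/(j+1)$ hits at size $c$ have more than $j$ points $a_e$ in their interval. The second bound therefore gives
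$$N(c)\le RQ(c+j)+D\,\frac{c}{j+1}.\tag{11}$$
Combining (8)–(11),
$$Q(C-2j)-O(\eta)\le H^L(C)\le Q(C+2j)+O(\eta).$$
We conclude by (7). ∎

### Proof of Proposition 3

Discard first requests. Also discard requests whose interval length $g$ satisfies $\mathbb P(G\ge g)<\sqrt\rho$. The discarded fraction is at most $\rho+\sqrt\rho$. For every other request, $\rho g\le\sqrt\rho\,X(g)$.

Fix such a request, for document $d$. With probability $1-O(\beta)$, the translated document lies in $[\beta W,(1-\beta)W]$. Condition on such a position, and let $I$ be the translated reuse interval.

Let another document $e$ have inter-request times $g_{e,i}$. The starting dates that put one of its requests in $I$ form a set of measure
$$c_e=g+\sum_i\min(g_{e,i},g).$$
This set is contained in $[0,W-\ell_e]$. Hence $\Delta^P-1$ is a sum of independent Bernoulli variables with parameters $c_e/(W-\ell_e)$, $e\ne d$.

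Define $c_d$ by the same expression. Then $\sum_ec_e=W(\rho g+X(g))$ and $c_d\le2\beta W$. The mean of $\Delta^P-1$ therefore lies between
$$X(g)-2\beta\qquad\text{and}\qquad\frac{1+\sqrt\rho}{1-\beta}\,X(g).$$
Its variance is at most its mean. Chebyshev's inequality proves the convergence, uniformly over the retained requests, and (4) follows. ∎

### A Comparison Lemma

Let $Z$ be a standard exponential variable.

**Lemma 8.** *Suppose that $\mu>0$ and*
$$\mathbb P(G\le t)-\mu X(t)\le v\qquad\text{for all }t\ge0 .\tag{12}$$
*Then every bounded continuous convex function $\varphi$ on $[0,\infty)$ satisfies*
$$\mathbb E[\varphi(\mu Y)]\le v\,\varphi(0)+(1-v)\,\mathbb E[\varphi(Z)].$$

*Proof.* Such a function is nonincreasing. Put $\bar\varphi(g)=\mathbb E[\varphi(g+Z)]$ and $\psi=\varphi-\bar\varphi$. The function $\psi$ is continuous and nonnegative, is nonincreasing by convexity, and tends to zero. Hence $\psi(g)=\nu([g,\infty))$ for a positive measure $\nu$ of mass $\psi(0)$.

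Differentiating $\bar\varphi(g)=\int_g^\infty\varphi(t)e^{g-t}dt$ gives $\bar\varphi'=-\psi$. Therefore
$$\varphi(g)=\bar\varphi(0)+\psi(g)-\int_0^g\psi=\bar\varphi(0)+\int\big(\mathbf 1_{\{g\le t\}}-\min(g,t)\big)\,\nu(dt).$$
Substituting $g=\mu G$ and using (12), we get $\mathbb E[\varphi(\mu G)]\le\bar\varphi(0)+v\psi(0)$. This is the claimed right-hand side. Finally, $\mathbb E[\varphi(\mu Y)]\le\mathbb E[\varphi(\mu G)]$ by (2) and Jensen's inequality. ∎

### Proof of Theorem 4

*a) Upper bounds.* Proposition 2 gives $H(C)\le S(C)+\varepsilon+o(1)$. By Proposition 1, it remains to show that $S(C)-B(C)\le\delta$.

If $C\ge\mathbb E[Y]$, both curves equal one. Otherwise, take $\mu=\delta/s$ in (3), with $s$ as in the definition of $B$. This gives
$$S(C)-B(C)\le\mathbb E\left[(1-\mu Y)^+-(1-e^{-s/Y})(1-\mu Y)\right].$$
The integrand vanishes when $Y=0$. Otherwise put $z=s/Y$. For $z\ge\delta$, it equals $e^{-z}(1-\delta/z)$, which is at most $\delta$ by (1). For $z<\delta$, it equals $(1-e^{-z})(\delta/z-1)\le\delta$.

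*b) A constraint on $G$.* Fix $\eta\in(0,1/2)$. The concave function $Q$ has a supporting line at $C$ with slope $\mu_0\in[0,1/C]$. For $t\ge0$, let $x=(X(t)+\eta C)/(1-\eta)$. Use (4) with $x_*=\eta C$, the definition of $\varepsilon$, Proposition 2 and (7). Uniformly in $t$,
$$\begin{aligned}\mathbb P(G\le t)&\le H^P(x)+o(1)\le Q(x)+2\varepsilon+o(1)\\&\le Q(X(t)+\eta C)+2\eta+2\varepsilon+o(1)\\&\le Q(C)+\mu_0(X(t)-C)+3\eta+2\varepsilon+o(1).\end{aligned}$$
Also $Q(C)\le H(C)+\varepsilon+o(1)$. Thus (12) holds with
$$\mu=\mu_0+\eta/C>0,\qquad v=h-\mu C,\qquad h=H(C)+3\varepsilon+4\eta+o(1).$$
Taking $t=0$ shows that $v\ge0$.

Since $\eta$ is arbitrary, it suffices to prove that $\Lambda(S(C))\le h$ and $B(C)-h\le0.263$. Both are trivial if $h\ge1$. Assume therefore that $h<1$, so that $v<1$.

*c) Lower bound in (5).* The number $h'=\mu C/(1-v)$ lies in $(0,1)$. Choose $s'$ with $\Lambda(s')=h'$, and put $u=-\ln(1-s')$. Then $h'=s'-(1-s')u$.

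For $\varphi(y)=(1-y/u)^+$ we have $\mathbb E[\varphi(Z)]=1-s'/u$. Apply (3) with $\mu/u$, and then Lemma 8:
$$S(C)\le v+(1-v)\left(\frac{h'}u+1-\frac{s'}u\right)=v+(1-v)s'.$$
As $\Lambda$ is increasing and convex with $\Lambda(1)=1$, we get $\Lambda(S(C))\le v+(1-v)h'=h$.

*d) Lower bound in (6).* By c), $S(C)<1$, so $C<\mathbb E[Y]$. Put $\theta=\mu s$ and
$$f(y)=(1-y)(1-e^{-\theta/y}).$$
Then $B(C)-\mu C=\mathbb E[f(\mu Y)]$. Direct differentiation gives
$$f''(y)=\theta y^{-4}e^{-\theta/y}\big((\theta+2)y-\theta\big).$$
So $f$ is concave up to $y_0=\theta/(\theta+2)$ and convex afterwards.

Let $\varphi$ equal the tangent to $f$ at $y_0$ on $[0,y_0]$, and equal $f$ beyond $y_0$. This function is bounded and convex, and $\varphi\ge f$. Moreover,
$$\varphi(0)=f(y_0)-y_0f'(y_0)=1+e^{-\theta-2}.$$
On $[0,y_0]$, the difference $\varphi-f$ is convex, with endpoint values $e^{-\theta-2}$ and $0$. Hence
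$$\mathbb E[(\varphi-f)(Z)]\le\frac{y_0}2\,e^{-\theta-2}\le\frac{\theta}{4}\,e^{-\theta-2}\le\frac{e^{-3}}4 .$$
Integration by parts, followed by the Cauchy–Schwarz inequality for the measure $dy/y$, gives
$$\mathbb E[f(Z)]=\int_0^\infty\big(ye^{-y}\big)\Big(\frac\theta ye^{-\theta/y}\Big)\frac{dy}y\le\int_0^\infty ye^{-2y}\,dy=\frac14 .$$
By Lemma 8,
$$B(C)-h\le\mathbb E[\varphi(\mu Y)]-v\le ve^{-2}+(1-v)\frac{1+e^{-3}}4<0.263 .$$
Proposition 1 completes the proof. ∎

### Proof of Theorem 5

*a) The traces.* Let $n\to\infty$ through odd integers. Put
$$C=n,\qquad q=\lfloor pn\rfloor/n,\qquad K=(n^{6n})!\,.$$
Choose integers $k$ such that
$$n+1\le k\le nq/\Lambda(q),\qquad k/n\to p/h .$$
This is possible because $\Lambda(p)<p$ and $h\in[\Lambda(p),p]$.

There are $qnK$ *hot* documents, in blocks of width $k$. Their first pauses are
$$g_i=-\frac kq\ln\Big(1-\frac{qi}n\Big),\qquad1\le i\le n-2 .$$
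The last pause is chosen to make the span $n^2/q$. The displayed expression increases with $i$ and is at least $k/n\ge1$. Its sum over $1\le i\le n-1$ is at most its integral over $[0,n]$, which is $nk\Lambda(q)/q^2\le n^2/q$. Hence the last pause is also at least one.

There are also $(1-q)n$ *cold* classes of $K$ documents each. Class $j\ge1$ is arranged in blocks of width $n^{6j}$, with all pauses equal to $n^{6j-2}$. All widths divide $K$.

In total, $R=n^2K$ and $\rho=1/n$. Give each block its own time interval, of length its span plus one. The hot blocks use at most $R(n/k+1/n^2)$ units of time, and the cold blocks at most $R/n^2$. Since $k\ge n+1$, they all fit in $[0,R]$.

Clearly $\beta\to0$, so the sequence is regular. The counts, the spans and $W$ do not depend on $k$. Hence the box statistics do not depend on $h$.

*b) The local test.* Let $w_i$ be the fraction of requests in block $i$, and $k_i$ its width. From the stack distances of the sweeps,
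$$H(c)=\sum_iw_i\min(c/k_i,1)+O(1/n)$$
for all integers $c\ge1$.

Outside a fraction $O(1/n)$ of each span, $A(u)$ consists of exactly the $k_i$ documents of one block, with equal rates. There $\pi_d(u,c)=\min(c/k_i,1)$. So $Q(c)$ satisfies the same estimate, and the local test follows from Proposition 2.

The intervals $I_j=[n^{6j-4},n^{6j}]$ are disjoint, and each cold class carries a fraction $1/n$ of the requests. For $x\notin I_j$, the quantity $\min(x/n^{6j},1)$ is within $n^{-4}$ of $\mathbf 1_{\{n^{6j}\le x\}}$. Uniformly in $x>0$, therefore,
$$H(x)=F(x)+o(1),\qquad F(x)=p\min(x/k,1)+\frac1n\#\{\text{classes }j:\ n^{6j}\le x\}.$$
In particular, $H(C)\to h$.

*c) The positional test.* Let $U$ be uniform on $[0,1]$. On hot requests, $G/k$ converges in law to $-\ln(1-pU)/p$. On cold requests it tends to infinity in probability. Thus, for $0<t<-\ln(1-p)/p$,
$$\mathbb P(G>kt)\to e^{-pt},\qquad\frac{X(kt)}k\to\frac{1-e^{-pt}}p .$$
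Consequently, on hot requests, $X(G)/k$ converges in law to $U$.

A non-first request of class $j$ has $G$ within $1/n$ of $n^{6j-2}$. These requests form a fraction $(n-1)/n^2$ of the trace. For each of them,
$$n^{6j-4}\le(n^{6j-2}-1)\frac{n-1}{n^2}\le X(G)\le n^{6j},$$
so $X(G)\in I_j$. It follows that $\Phi(x)=F(x)+o(1)$ uniformly in $x>0$.

For $\kappa\in[1/2,2]$, we have $|F(\kappa x)-F(x)|\le|\kappa-1|+1/n$. Applying (4) with $x_*=\sqrt n$ and letting $\eta\to0$ gives $H^P(x)=F(x)+o(1)$ uniformly for $x\ge\sqrt n$. For smaller $x$, both sides are $o(1)$ by monotonicity. The positional test is passed.

*d) The predictions.* Hot requests have $Y=n/q$ and total probability $q$. Cold requests have $Y\ge n^3$. Admitting exactly the hot documents uses occupancy $n=C$, so $S(C)=q\to p$.

For fixed $\zeta>0$ and $s=\zeta n/q$,
$$\frac1C\,\mathbb E\big[Y(1-e^{-s/Y})\big]\to1-e^{-\zeta}+\frac{1-p}p\,\zeta .$$
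The limit is strictly increasing in $\zeta$ and equals one at $\zeta=z$. Hence $B(C)\to p(1-e^{-z})$. Proposition 1 gives the same limit for $H^{\rm Box}(C)$. ∎

### Proof of Theorem 6

By (6), the worst-case error of $H^{\rm Box}$ is at most $\max(\delta,0.263)=\delta$. Let $z=0.7034\ldots$ attain the maximum in (1). Apply Theorem 5 with $h=p=z/(z+e^{-z})$. The error tends to $pe^{-z}=\delta$.

The value $H^*$ is the midpoint of $[\Lambda(S),S]$. This interval has length $-(1-S)\ln(1-S)\le1/e$. By (5), the worst-case error of $H^*$ is at most $1/(2e)$.

Conversely, apply Theorem 5 with $p=1-1/e$, once with $h=p$ and once with $h=\Lambda(p)=1-2/e$. Any formula returns the same values on the two sequences, while their hit ratios differ by $1/e+o(1)$. On at least one of them, the upper limit of its error is at least $1/(2e)$. ∎

### Proof of Proposition 7

The constant formula $1/2$ gives the upper bound. For the lower bound, take $C=n$ with $n$ odd, and $n^{10}$ documents in blocks of a common width $k\in\{n,n^2\}$. In each case below, the sequences are regular, the statistics do not depend on $k$, and
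$$H(x)=\min(x/k,1)+o(1)\quad\text{uniformly in }x.\tag{13}$$
Thus $H(C)$ tends to $1$ for $k=n$ and to $0$ for $k=n^2$, which proves the claim.

*a) Local test only.* Take all pauses equal to $n/2$. The blocks fit in disjoint intervals of $[0,R]$. Step b) of the proof of Theorem 5 gives (13) and the local test.

*b) Positional test only.* Take $g_i=-k\ln(1-i/n)$ for $i\le n-2$, and choose the last pause to make the span $n^3$. The first $n-2$ pauses sum to
$$k\big(\ln(n^n/n!)-\ln n\big)\le k(n-\ln n).$$
Start the blocks at successive multiples of $k(n-1)$, perturbed slightly to keep request times distinct. For large $n$, the first $n-1$ sweeps of different blocks do not interleave, and all requests lie in $[0,R]$.

A final sweep meets the first $n-1$ sweeps and intervening pauses of at most one other block. There it meets at most two reuse intervals per document. Apart from a fraction $O(1/n)$ of the requests, the stack distances are therefore those of isolated blocks. This proves (13).

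Finally, $G/k$ converges in law to $Z$. Hence $X(G)/k$ converges in law to the uniform variable $1-e^{-Z}$, and $\Phi(x)=\min(x/k,1)+o(1)$ uniformly. The positional test follows from (4), as in step c) of the proof of Theorem 5. ∎
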